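# Moment-Matching in Closed Form

Claude

*Autonomous unpublished manuscript*

A best entropy estimate based on the Fourier coefficients $m_0,\dots,m_n$ of an unknown function has the form $\psi(\pi_n)$, where $\psi$ is determined by the entropy and $\pi_n$ is a trigonometric polynomial. We find all continuous, strictly increasing $\psi$ for which $\pi_n$ is an algebraic function of the data. The formula is required only for small $m_1,\dots,m_n$ and for $m_0$ in some interval, and it may depend arbitrarily on $m_0$. For any $n\ge1$, such a formula exists exactly when $\psi$ agrees on some interval with $R$ or $c\log R$ for a rational function $R$. It is rational exactly when $R$ can be taken of degree one, and then a Levinson recursion computes $\pi_n$. Among analytic $\psi$ with $\psi'>0$ that satisfy the standard existence conditions, rationality singles out the quadratic, Burg and log-cosine entropies, up to affine changes. In this class the same three are the only ones obeying a strong Szegő formula. For analytic $\psi$ and either power moments or two-dimensional Fourier coefficients, only the quadratic entropy has rational formulas at all orders.

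## 1. Introduction

Let $\bar x$ be an unknown periodic function with values in an interval $(\alpha,\beta)$, and suppose its Fourier coefficients $m_0,\dots,m_n$ have been measured. Among the functions with these coefficients, best entropy estimation chooses the one minimizing a convex integral $\int\phi(x)$. As P. Borwein and Lewis explain in [5], under suitable growth conditions this amounts to finding a trigonometric polynomial $\pi_n$ for which $\psi(\pi_n)$ has the measured coefficients, where $\psi=(\phi')^{-1}$. The Boltzmann–Shannon entropy gives $\psi(t)=e^t$, and the Burg entropy gives $\psi(t)=-1/t$.

The choice of entropy has long been disputed. One conclusion of [5] is that uniform convergence for sufficiently regular $\bar x$ cannot settle the matter, since it holds for a wide class of $\psi$. There are characterizations of particular entropies by axioms of inference [9] and by projection properties [3]. The practical attraction of the Burg entropy is different: its nonlinear moment equations can be solved exactly, by the Levinson recursion (see [7] and [12]). Peters, Merzbach, Hanika and Dachsbacher [14] found an exact solution for bounded functions, with $\psi=\arctan$, using the exponential transform of the Markov moment problem (see [1], and compare [6]). For the Boltzmann–Shannon entropy it is commonly stated that no analytic solution is available (see for example [19]). We know of no earlier result deciding which entropies admit one.

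We decide this question for algebraic and for rational formulas, with no smoothness assumption on $\psi$. The answer is Theorem 2.1. An algebraic formula exists precisely when $\psi$ is locally a rational function or a multiple of the logarithm of one. A rational formula exists precisely when $1/\psi'$ is locally a polynomial of degree at most two. In particular, the Boltzmann–Shannon and Fermi–Dirac multipliers cannot be obtained by finitely many arithmetic operations and solutions of polynomial equations. Formulas involving transcendental functions of $m_1,\dots,m_n$ are not considered here.

Section 2 states the classification and constructs the formulas. The main work is the converse, in Section 3. An algebraic formula forces $\psi$ to continue analytically around a finite set of singularities, and we then show that the branches of $\psi$ can differ only by constants. This use of monodromy is in the spirit of Newton's theorem on the areas of ovals [2].

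Section 4 relates solvability to the size of the error. For analytic $\psi$ with $\psi'>0$ satisfying the existence conditions of [5], there is essentially one rationally solvable entropy for each kind of range: the line, a half-line and a bounded interval. These three are also characterized by an exact formula for the total error. For the Boltzmann–Shannon entropy we prove a sharp inequality in its place. Section 5 treats power moments and two variables, for analytic $\psi$.

## 2. Moment-Matching

Let $\psi$ be a continuous, strictly increasing map of an open interval $(p,q)$ onto an open interval $(\alpha,\beta)$. Either interval may be unbounded. Let $\phi$ be a primitive of $\psi^{-1}$, extended to a closed convex function which is $+\infty$ outside $[\alpha,\beta]$. Write $\langle f\rangle$ for the mean of $f$ over a period.

Given $m_0\in\mathbb R$ and $m_1,\dots,m_n\in\mathbb C$, we seek a real trigonometric polynomial $\pi_n$ of degree at most $n$, with values in $(p,q)$, such that

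$$\langle\psi(\pi_n)e^{-ik\theta}\rangle=m_k,\qquad k=0,\dots,n.\tag{1}$$

Two solutions $\omega_1,\omega_2$ satisfy $\langle(\psi(\omega_1)-\psi(\omega_2))(\omega_1-\omega_2)\rangle=0$, so they coincide. By invariance of domain, the data for which $\pi_n$ exists form a connected open set $\Omega$, on which $\pi_n$ varies continuously. This set contains the constant data $(m_0,0,\dots,0)$ for all $m_0$ in $(\alpha,\beta)$.

We call $\psi$ *algebraically solvable at order $n$* if there is a nonempty open interval $I\subset(\alpha,\beta)$ with the following property. For each fixed $m_0\in I$, each real coefficient $\lambda$ of $\pi_n$ satisfies an equation

$$P(\lambda,\operatorname{Re}m_1,\operatorname{Im}m_1,\dots,\operatorname{Re}m_n,\operatorname{Im}m_n)=0\tag{2}$$

for all small $m_1,\dots,m_n$, where $P$ is a nonzero polynomial. We call $\psi$ *rationally solvable at order $n$* if $P$ can always be taken of degree one in $\lambda$. Both the coefficients of $P$ and its total degree may depend arbitrarily on $m_0$.

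**THEOREM 2.1.** *Fix $n\ge1$.*

(a) *The function $\psi$ is algebraically solvable at order $n$ if and only if, on some nonempty open subinterval of $(p,q)$,*

$$\psi=R\qquad\text{or}\qquad\psi=c\log R,\tag{3}$$

*where $R$ is a rational function with complex coefficients and $c\in\mathbb C$.*

(b) *It is rationally solvable at order $n$ if and only if this holds with $R$ of degree one. Equivalently, $1/\psi'$ is a polynomial of degree at most two on some such subinterval.*

If $\psi$ is real-analytic, these identities extend to all of $(p,q)$. Up to affine changes of the two variables, (b) allows six possibilities.

| $1/\psi'(t)$ | $\psi(t)$ | largest $(p,q)$ | $\phi(u)$ |
|---|---|---|---|
| $1$ | $t$ | $\mathbb R$ | $u^2/2$ |
| $t^2$ | $-1/t$ | $(-\infty,0)$ | $-\log u$ |
| $1+t^2$ | $\arctan t$ | $\mathbb R$ | $-\log\cos u$ |
| $t$ | $\log t$ | $(0,\infty)$ | $e^u$ |
| $1-t^2$ | $\operatorname{artanh}t$ | $(-1,1)$ | $\log\cosh u$ |
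| $t^2-1$ | $-\operatorname{arcoth}t$ | $(-\infty,-1)$ | $-\log\sinh u$ |

The last column is, up to affine changes, Morris's list of cumulant functions with quadratic variance [13]. Here these functions, rather than their conjugates, serve as the entropies.

We prove sufficiency now and necessity in the next section. The recursion below is that of Schur and Levinson (see [12] and [16]), arranged to cover all six cases. For the second and third rows it gives the known solutions of [7] and [14].

Suppose $1/\psi'(t)=Q(t)=At^2+Bt+C$ on $(p,q)$, and put

$$y=\psi^{-1}(m_0),\qquad\mu=Q'(y),\qquad\gamma=AQ(y).$$

With $f(w)=\sum_{k=1}^nm_kw^k$, define the power series $S(w)$ by

$$S'=(1+\mu S+\gamma S^2)f',\qquad S(0)=0.$$

Write $G^\#(w)=\overline{G(1/\bar w)}$, and let $[w^k]$ denote the coefficient of $w^k$. Starting from $G_0=0$ and $H_0=\sigma_0=1$, set

$$\begin{aligned}
\rho_k&=\sigma_{k-1}^{-1}[w^k](SH_{k-1}),&\qquad \sigma_k&=(1-\gamma|\rho_k|^2)\sigma_{k-1},\\
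G_k&=G_{k-1}+\rho_kw^kH_{k-1}^\#,&H_k&=H_{k-1}+\gamma\rho_kw^kG_{k-1}^\#.
\end{aligned}$$

**THEOREM 2.2.** *Suppose $1/\psi'=Q$ on $(p,q)$. For all data in $\Omega$, the numbers $\sigma_1,\dots,\sigma_n$ are positive and*

$$\pi_n(\theta)=y+\frac{Q(y)}{\sigma_n}\Big(2\operatorname{Re}(G_n\overline{H_n})+\mu|G_n|^2\Big)(e^{i\theta}).\tag{4}$$

*Thus $\pi_n$ is obtained from $y,m_1,\dots,m_n$ in $O(n^2)$ arithmetic operations. If $A\ne0$, then also*

$$\langle\phi(\psi(\pi_n))\rangle=\phi(m_0)-A^{-1}\log\sigma_n.\tag{5}$$

*Proof.* Suppose first that $m_1,\dots,m_n$ are small. By induction, $G_k$ and $H_k$ are polynomials of degree at most $k$, with $G_k(0)=0$ and $H_k(0)=1$, and

$$H_kH_k^\#-\gamma G_kG_k^\#=\sigma_k,\qquad G_kH_{k-1}-G_{k-1}H_k=\rho_k\sigma_{k-1}w^k.\tag{6}$$

The second identity and the choice of $\rho_k$ give $G_k/H_k=S+O(w^{k+1})$, again by induction.

The function $\eta(r)=(\psi^{-1}(m_0+r)-y)/Q(y)$ satisfies $\eta'=1+\mu\eta+\gamma\eta^2$ and $\eta(0)=0$. Hence $S=\eta(f)$. For small complex $r$ and $s$,

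$$\eta(r+s)=\frac{\eta(r)+\eta(s)+\mu\eta(r)\eta(s)}{1-\gamma\eta(r)\eta(s)},\tag{7}$$

since both sides solve this differential equation in $r$ and agree at $r=0$.

Now $f_n=\eta^{-1}(G_n/H_n)$ is holomorphic near the closed unit disc and equals $f+O(w^{n+1})$. Therefore $x=m_0+f_n+\overline{f_n}$ has the prescribed moments on the circle. By (6) and (7), $\psi^{-1}(x)$ is the right side of (4), which is a trigonometric polynomial of degree at most $n$. This proves (4) for small data.

If $A\neq0$, integrating (7) in $r$ gives

$$\phi(m_0+r+s)=\phi(m_0+r)+\phi(m_0+s)-\phi(m_0)-A^{-1}\log\big(1-\gamma\eta(r)\eta(s)\big).$$

Take $r=f_n$ and $s=\overline{f_n}$. The argument of the logarithm is then $\sigma_n/|H_n|^2$, and the mean value property gives (5).

It remains to extend the formulas to $\Omega$. Since $\psi$ is analytic with $\psi'>0$, the inverse function theorem shows that $\pi_n$ is real-analytic on $\Omega$. Consider the open subset of $\Omega$ where $\sigma_1,\dots,\sigma_n$ are defined and positive, and let $\Omega'$ be its component containing the constant data. By analyticity, (4) and (5) hold on $\Omega'$.

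If $A\le0$, then every $\sigma_k\ge1$. If $A>0$, then $\sigma_k\ge\sigma_n$ on $\Omega'$, and (5) keeps $\sigma_n$ away from zero near any point of $\Omega$. In either case $\Omega'$ is closed in $\Omega$, so $\Omega'=\Omega$. ∎

A holomorphic germ is called algebraic if it satisfies a nonzero polynomial equation in its value and its variables. Such germs are closed under composition, differentiation and local inversion.

**LEMMA 2.3.** *Let $R$ be a rational function, finite at $y$. For complex trigonometric polynomials $\omega$ of degree at most $n$ near the constant $y$, the Fourier coefficients of $R(\omega)$ are algebraic functions of those of $\omega$. If $R(y)\ne0$, the same holds for $\exp\langle\log R(\omega)\rangle$ and for the Fourier coefficients of $\log R(\omega)$ of nonzero index.*

*Proof.* For $t$ near any fixed point other than $y$, the inverse function theorem gives a factorization

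$$\omega(\theta)-t=\kappa\,h_+(e^{i\theta})\,h_-(e^{-i\theta}).$$

Here $h_\pm$ are polynomials of degree at most $n$, close to $1$, with constant term $1$. Their coefficients and $\kappa$ are algebraic in $\omega$ and $t$. The mean of $\log(\omega-t)$ is $\log\kappa$, and its other Fourier coefficients are polynomials in the coefficients of $h_\pm$. Differentiation in $t$ shows that all Fourier coefficients of $(\omega-t)^{-j}$ are algebraic. Now use partial fractions for $R$, and factorization for $\log R$. ∎

Suppose (3) holds, and choose $y$ in the subinterval with $\psi'(y)>0$. By Lemma 2.3, the Fourier coefficients $m_{-n},\dots,m_n$ of $\psi(\omega)$ are algebraic in $\omega$, provided that in the logarithmic case we replace $m_0$ by $e^{m_0/c}$. This map has invertible derivative at $\omega=y$, so its local inverse is algebraic. This proves sufficiency in Theorem 2.1(a). Theorem 2.2, applied on the subinterval, proves it in (b).

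## 3. Analytic Continuation

Suppose now that $\psi$ is algebraically solvable at order $n$.

A relation (2) restricts to any linear subspace of the data. Indeed, if a linear form in the data divides $P$, we may cancel it, since $\lambda$ is continuous. After all such cancellations, $P$ does not vanish identically on the corresponding hyperplane. We can repeat this step, and it does not increase the degree in $\lambda$.

We restrict to the data $m_0=m$, $m_n=z\in\mathbb R$, with all other moments zero. These are invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+2\pi/n$. Uniqueness gives $\pi_n=a+b\cos n\theta$, where

$$\langle\psi(a+b\cos\theta)\rangle=m,\qquad\langle\psi(a+b\cos\theta)\cos\theta\rangle=z.\tag{8}$$

For each $m\in I$, therefore, $a$ and $b$ are algebraic functions of small $z$. They are rational if $\psi$ is rationally solvable.

The first step is to recover $\psi$ from one of these curves. Formula (9) below is a form of the Buyarov–Rakhmanov formula for an external field in terms of its equilibrium supports [8]. We include a direct proof.

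**LEMMA 3.1.** *There are a nonempty open interval $J$, with $\psi(J)\subset I$, and a finite set $\Sigma\subset\mathbb C\setminus J$ such that $\psi$ is analytic on $J$, has positive derivative there, and continues analytically from $J$ along every path in $\mathbb C\setminus\Sigma$.*

*Proof.* Fix $m\in I$ and let $y=\psi^{-1}(m)$. Put $u=a+b$, $v=a-b$ and $\tau=bz$. For small $z>0$, (8) gives $v<y<u$ and $\tau>0$. These functions are algebraic and tend to $y,y,0$ as $z\downarrow0$. On some interval $(0,z_1]$ they are therefore analytic, with $u'>0$, $v'<0$ and $\tau'>0$. We claim that

$$\psi(t)=m+\int_0^{u^{-1}(t)}\frac{\tau'(z)\,dz}{\sqrt{(t-u(z))(t-v(z))}},\qquad y<t<u(z_1).\tag{9}$$

For $\operatorname{Im}\zeta>0$, let $Y=\sqrt{(\zeta-u)(\zeta-v)}$, with $Y\sim\zeta$ at infinity, and define

$$F(z)=\frac1\pi\int_v^u(\psi(r)-m)\,\frac{\sqrt{(u-r)(r-v)}}{(\zeta-r)\,Y}\,dr.$$

The kernel vanishes at both endpoints. Its partial derivatives in $u$ and $v$ are

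$$\sqrt{\frac{r-v}{u-r}}\;\partial_u(1/Y)\qquad\text{and}\qquad-\sqrt{\frac{u-r}{r-v}}\;\partial_v(1/Y).$$

Substitute $r=a+b\cos\theta$. By (8), the integrals of $(\psi-m)/\pi$ against the two square roots are $\tau$ and $-\tau$ respectively. Hence $dF=\tau\,d(1/Y)$. Since $F(0+)=0$,

$$F(z_1)=\frac{\tau(z_1)}{Y(z_1)}-\int_0^{z_1}\frac{d\tau}{Y}.\tag{10}$$

Put $\zeta=t+i\delta$, take real parts, and let $\delta\downarrow0$. We have

$$Y(z_1)=i\sqrt{(u(z_1)-t)(t-v(z_1))}+O(\delta).$$

The Cauchy integral in $F$ is $O(\log(1/\delta))$, and its imaginary part is minus $\pi$ times a Poisson integral. Thus $\operatorname{Re}F(z_1)\to-(\psi(t)-m)$. On the right of (10), the bound $|Y|^2\ge|(t-u)(t-v)|$ permits dominated convergence. The limit of $Y$ is positive where $u<t$ and purely imaginary where $u>t$. This proves (9).

The functions $u,v,\tau$ are meromorphic on a compact Riemann surface. There the path in (9) is an arc from a fixed point $P_0$ to a solution of $u=t$. Let $E$ be the finite set consisting of $P_0$, the poles of $u,v,\tau$, the zeros of $u-v$, and the critical points of $u$ and $v$. Decreasing $z_1$, we may assume that the arc meets $E$ only at $P_0$. Let $\Sigma$ be the set of finite values of $u$ and $v$ on $E$.

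For $t\notin\Sigma$, the solutions of $u=t$ and of $v=t$ are simple, mutually distinct and outside $E$, and they move holomorphically with $t$. As $t$ follows a path in $\mathbb C\setminus\Sigma$, we can therefore deform the arc so that its end follows the solution of $u=t$ and its interior avoids $E$ and all these moving points. The integral is locally holomorphic in $t$; near the moving end this follows from the substitution $u=u_0+(t-u_0)s$, $0\le s\le1$. This gives the continuation. Finally, take for $J$ a suitable small interval just to the right of $y$. ∎

Next we express solvability in a form that survives continuation and rescaling. For use in Section 5, let $\xi$ be any bounded real function of positive variance on a probability space, with mean denoted by $\langle\cdot\rangle$. In this section $\xi=\cos\theta$. For a nonconstant holomorphic function $f$ and small $b$, put

$$M_f(a,b)=\langle f(a+b\xi)\rangle,\qquad Z_f(a,b)=\langle\xi f(a+b\xi)\rangle.$$

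Given holomorphic functions $M,Z$ of $(a,b)$, with $M$ nonconstant, consider two properties.

$(\mathrm A_d)$ Near each point where $dM\ne0$, the functions $a^ib^j$, $0\le i,j\le d$, are linearly dependent on the level curve of $M$ through that point.

$(\mathrm R_d)$ The same holds for the functions $Z^i$ and $bZ^i$, $0\le i\le d$.

Both properties are invariant under substitutions $(a,b)\mapsto(a_0+\varepsilon a,\delta b)$ with $\varepsilon\delta\neq0$, and under invertible affine changes of $M$ or of $Z$. Each is equivalent to the identical vanishing of a Wronskian, formed with the derivation $M_a\partial_b-M_b\partial_a$. This Wronskian is a fixed polynomial in $a,b,Z$ and finitely many derivatives of $M$ and $Z$. *Both properties are therefore preserved by analytic continuation and by locally uniform limits with nonconstant $M$.*

We call a nonconstant function $g$ on a disc a *limit* of $\psi$ if it is a locally uniform limit of functions $\lambda_j\psi_j(t_j+\varepsilon_js)+\mu_j$. Here the $\psi_j$ are analytic continuations of $\psi$, and the constants are complex.

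**LEMMA 3.2.** *Let $\psi$ be analytic with $\psi'>0$ on an open interval $J$. Suppose that for each $y\in J$ the solution $(a,b)$ near $(y,0)$ of $M_\psi=\psi(y)$, $Z_\psi=z$ is algebraic in $z$. Then, for some $d$, property $(\mathrm A_d)$ holds for $M_\psi$ and for $M_g$ whenever $g$ is a limit of $\psi$. If the solutions are rational, the corresponding statement holds for $(\mathrm R_d)$.*

*Proof.* The Jacobian of $(M_\psi,Z_\psi)$ at $(y,0)$ is $\psi'(y)^2$ times the variance of $\xi$, so these functions are local coordinates. Two algebraic functions of $z$ are algebraically dependent. Hence the required linear dependence holds on the level curve through $(y,0)$, with $d$ depending on $y$.

One value of $d$ serves for uncountably many $y$, and these have an accumulation point in $J$. In the coordinates $(M_\psi,Z_\psi)$ near that point, the identity theorem shows that the Wronskian vanishes identically. Continuing $\psi$ continues $M_\psi$ and $Z_\psi$ along $b=0$, so the statement about limits follows from the preceding remarks. ∎

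By (8), Lemma 3.2 applies on the interval $J$ of Lemma 3.1.

**LEMMA 3.3.** *On $J$, the derivative $\psi'$ is a rational function.*

*Proof.* We show first that $\psi'$ is single-valued on $\mathbb C\setminus\Sigma$. Fix $t_0\in J$. The fundamental group of $\mathbb C\setminus\Sigma$ is generated by smooth Jordan curves through $t_0$ that run along the real axis, from left to right, near $t_0$. Let $\tilde\psi$ be the result of continuing $\psi$ once around such a curve $\Gamma$. Suppose that $\Delta=\tilde\psi-\psi$ is not constant.

With $u=a+b$ and $v=a-b$ as before,

$$M_\psi=\frac1\pi\int_v^u\frac{\psi(t)\,dt}{\sqrt{(u-t)(t-v)}}.$$

Keep $v$ just to the right of $t_0$, and move $u$ around $\Gamma$ until it lies just to the left of $t_0$. Integration along the arc of $\Gamma$ from $v$ to $u$ defines an analytic continuation $M$ of $M_\psi$. It has property $(\mathrm A_d)$.

Write $c=-b$, so that now $u=a-c$ and $v=a+c$. The branch of $\sqrt{(t-a)^2-c^2}$ asymptotic to $t-a$ is single-valued off the short segment $[u,v]$. The denominator equals $\pm i$ times this branch, with one sign along the whole arc. Separating the two ends of the arc gives, for a small fixed $\rho>0$,

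$$\pm\pi i\,M=\int_c^\rho\frac{\psi(a+s)-\tilde\psi(a-s)}{\sqrt{s^2-c^2}}\,ds+H(a,c),$$

where $H$ is holomorphic near $(t_0,0)$. This formula continues $M$ to all $a$ near $t_0$ and all small $c\ne0$ with $|\arg c|<\pi/4$.

The numerator is $-\Delta(a)+s\,h(a,s)$, with $h$ holomorphic. The first term contributes $\Delta(a)(\log c-\log2\rho)+o(1)$ as $c\to0$. After the substitution $r=\sqrt{s^2-c^2}$, the second contributes $\int_0^\rho h(a,r)\,dr+o(1)$. Thus

$$\pm\pi i\,M=\Delta(a)\log c+h_1(a)+o(1),\tag{11}$$

uniformly for $a$ near $t_0$, where $h_1$ is holomorphic.

Choose $a_0$ near $t_0$ with $\Delta(a_0)\Delta'(a_0)\ne0$, and substitute

$$a=a_0+\hat a/\log\delta,\qquad c=\delta\hat c.$$

Subtract $\Delta(a_0)\log\delta+h_1(a_0)$ from (11) and let $\delta\downarrow0$. Near $(\hat a,\hat c)=(0,1)$ we obtain the uniform limit

$$\Delta'(a_0)\,\hat a+\Delta(a_0)\log\hat c,$$

which must have property $(\mathrm A_d)$. But its level curve through $(0,1)$ is $\hat c=e^{\kappa\hat a}$ with $\kappa\ne0$, and the functions $\hat a^ie^{j\kappa\hat a}$ are linearly independent. This contradiction shows that $\Delta$ is constant. So $\psi'$ is single-valued.

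Suppose that $\psi'$ has an essential singularity at $t_*\in\Sigma\cup\{\infty\}$. Near $t_*$ write $\psi'=f(w)+O(1)$, where $f$ is a transcendental entire function and $w=1/(t-t_*)$, or $w=t$ if $t_*=\infty$. By the Wiman–Valiron theorem [10], there are $w_j\to\infty$ and $N_j\to+\infty$ such that $f(w_j)\to\infty$ and

$$f(w_je^{s/N_j})/f(w_j)\to e^s$$

locally uniformly in $s$. Take $t=t_*+w_j^{-1}(1-s/N_j)$, or $t=w_j(1+s/N_j)$ if $t_*=\infty$, and integrate in $s$. We find that $g(s)=e^s$ is a limit of $\psi$.

However, $M_g=e^aI_0(b)$, where $I_0$ is the modified Bessel function. Its level curve $a=-\log I_0(b)$ has logarithmic singularities at the zeros of $I_0$, so it is not algebraic. This contradicts Lemma 3.2. Hence $\psi'$ is meromorphic on the Riemann sphere. ∎

*Proof of Theorem 2.1.* Only necessity remains.

(a) Let $c_1,\dots,c_l$ be a basis of the additive group generated by the residues of $\psi'$. On $J$ we can write

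$$\psi=R_0+\sum_{i=1}^lc_i\log R_i,$$

with $R_0,\dots,R_l$ rational and $R_1,\dots,R_l$ nonconstant products of integer powers of the factors $t-t_*$, where $t_*$ runs over the poles of $\psi'$. If $l=0$ we are done, so suppose $l\ge1$. By Lemma 2.3,

$$M_\psi=h_0+\sum_{i=1}^lc_i\log h_i,$$

where $h_0=M_{R_0}$ and $h_i=\exp M_{\log R_i}$ are algebraic.

Fix $y\in J$. The level curve of $M_\psi$ through $(y,0)$ is algebraic. The restrictions of the $h_i$ to it are therefore meromorphic on a compact Riemann surface, where

$$dh_0+\sum_{i=1}^lc_i\,\frac{dh_i}{h_i}=0.$$

Take residues. Since the $c_i$ are linearly independent over $\mathbb Z$, the function $h_1$ has no zeros or poles and is constant. Thus $M_f$ is constant on this level curve, where $f=\log R_1$.

Now $M_f(a,b)=f(a)+\frac14b^2f''(a)+O(b^4)$. The same expansion for $\psi$ shows that the level curve is

$$a=y-\frac{\psi''(y)}{4\psi'(y)}\,b^2+O(b^4).$$

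Hence $f''(y)\psi'(y)=f'(y)\psi''(y)$. As $y\in J$ was arbitrary, $f'/\psi'$ is a nonzero constant. This gives $\psi=c\log R$, the additive constant being absorbed into $R$.

(b) Suppose $\psi$ is rationally solvable. If the rational function $\psi'$ has a zero in $\mathbb C$, rescaling at that zero shows that $s^k$ is a limit of $\psi$ for some integer $k\ge2$. If $\psi'(t)=O(t^{-3})$ at infinity, rescaling there gives the limit $s^k$, near $s=1$, for some $k\le-2$. It is enough to exclude both possibilities, for then $1/\psi'$ is a polynomial of degree at most two.

So let $g(s)=s^k$ with $|k|\ge2$, and use the coordinates $a=\lambda\cos\chi$, $b=i\lambda\sin\chi$. Laplace's integrals for the Legendre polynomials [18, Chapter XV] give, near $(\lambda,\chi)=(1,0)$,

$$M_g=\lambda^kP_k(\cos\chi),\qquad aM_g+bZ_g=\lambda^{k+1}P_{k+1}(\cos\chi).$$

Here $P_j$ means $P_{-j-1}$ when $j<0$.

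Continue these functions to a point $\chi_0\in(0,\pi)$ where $P_k(\cos\chi_0)=0$. The zero is simple, and consecutive Legendre polynomials have no common zero. So $\chi=\chi_0$ is a regular level curve of $M_g$, on which $b$ is a nonzero multiple of $\lambda$ and $Z_g$ is a nonzero multiple of $\lambda^k$. Since $|k|\ge2$, the functions $Z_g^i$ and $bZ_g^i$ are nonzero multiples of distinct powers of $\lambda$. They are linearly independent, contrary to $(\mathrm R_d)$. ∎

## 4. Best Entropy Estimation

Let $\bar x$ be integrable, with $\phi(\bar x)$ integrable. Let $V_n$ be the infimum of $\langle\phi(x)\rangle$ over all integrable $x$ having the same Fourier coefficients as $\bar x$ up to order $n$. We measure the error by the entropy gap

$$E_n(\bar x)=\langle\phi(\bar x)\rangle-V_n\ge0.$$

When $\pi_n$ exists, $x_n=\psi(\pi_n)$ attains the infimum, because $\phi(x)\ge\phi(x_n)+\pi_n(x-x_n)$. It does exist if $\alpha<\bar x<\beta$ on a set of positive measure and

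$$\liminf_{t\uparrow q}(q-t)^{1/2}\psi(t)>0\ \text{ when }q<\infty,\qquad\limsup_{t\downarrow p}(t-p)^{1/2}\psi(t)<0\ \text{ when }p>-\infty\tag{12}$$

(see [4] and [5, Section 4]).

Write

$$\|f\|^2=\sum_{k\in\mathbb Z}|k|\,|\hat f(k)|^2=\frac1{4\pi^2}\iint\frac{|f(\theta)-f(\theta')|^2}{|e^{i\theta}-e^{i\theta'}|^2}\,d\theta\,d\theta'.$$

For the Burg entropy, $V_n=-\log(D_n/D_{n-1})$, where $D_n=\det(m_{j-k})_{j,k=0}^n$ and $D_{-1}=1$ (see [12]). Denote its gaps by $E_n^B$. The strong Szegő theorem, in Ibragimov's sharp form [16, Chapter 6], then says that

$$\sum_{n\ge0}E_n^B(x)=\tfrac12\|\log x\|^2\tag{13}$$

whenever $x$ and $\log x$ are integrable. Both sides may be infinite. Within the class of the next theorem, a formula of this kind is equivalent to rational solvability.

**THEOREM 4.1.** *Suppose that $\psi$ is real-analytic, that $\psi'>0$, and that (12) holds. The following are equivalent.*

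(i) *$\psi$ is rationally solvable at some order $n\ge1$.*

(ii) *$\psi$ is rationally solvable at every order.*

(iii) *There is a Borel function $K\ge0$ such that, for every smooth $\bar x$ with values in $(\alpha,\beta)$,*

$$\sum_{n\ge0}E_n(\bar x)=\iint\frac{K(\bar x(\theta),\bar x(\theta'))}{|e^{i\theta}-e^{i\theta'}|^2}\,d\theta\,d\theta'.\tag{14}$$

(iv) *Up to affine changes of the two variables, $\psi$ is $t$ on $\mathbb R$, $-1/t$ on $(-\infty,0)$, or $\arctan t$ on $\mathbb R$.*

*For the three functions in* (iv), *the sum in (14) equals, respectively,*

$$\tfrac12\|\bar x\|^2,\qquad\tfrac12\|\log\bar x\|^2,\qquad\tfrac12\big(\|\bar x\|^2+\|\log\cos\bar x\|^2\big).\tag{15}$$

*Proof.* Suppose $1/\psi'=Q$ has degree at most two. At a finite endpoint of $(p,q)$, the growth of $\psi$ is at most logarithmic unless $Q$ has a double zero there. So (12) leaves exactly the cases in (iv). Theorem 2.1 now gives the equivalence of (i), (ii) and (iv).

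Next we prove (15), which shows that (iv) implies (iii). The first formula follows from Parseval's identity, and the second is (13).

For the third we use the exponential transform. Let $x$ be smooth, with values in $(-\pi/2,\pi/2)$ and mean $m_0$, and let $\tilde x$ be its conjugate function. Then $F=e^{i(x+i\tilde x)}$ extends holomorphically to the disc, with positive real part and $F(0)=e^{im_0}$. The map

$$x\mapsto\operatorname{Re}F=e^{-\tilde x}\cos x$$

is a bijection onto the smooth positive functions of mean $\cos m_0$. Two functions have the same moments up to order $n$ exactly when their functions $F$ agree to order $n$ at the origin, and hence exactly when their images have the same moments. Also $\langle\log\operatorname{Re}F\rangle=\langle\log\cos x\rangle$. Both entropy problems have smooth minimizers, so

$$E_n(x)=E_n^B(e^{-\tilde x}\cos x).$$

By (13), the sum of these gaps is $\frac12\|\log\cos x-\tilde x\|^2$. Here $\|\tilde x\|=\|x\|$, and the cross term is a multiple of $\langle x'\log\cos x\rangle=0$. This proves (15).

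Finally, assume (iii). Take $x=\psi(\omega)$ with $\omega=a+b\cos\theta$ and $b\ne0$ small, so that $E_n(x)=0$ for $n\ge1$. Let $\Phi_\varepsilon$ be the flow of the vector field $\sin\theta\,\partial_\theta$. It consists of Möbius transformations of the circle, which preserve $|e^{i\theta}-e^{i\theta'}|^{-2}d\theta\,d\theta'$. Thus (14) gives

$$E_0(x\circ\Phi_\varepsilon)\le\sum_nE_n(x\circ\Phi_\varepsilon)=E_0(x).$$

Since $E_0(x)=\langle\phi(x)\rangle-\phi(\langle x\rangle)$, differentiation at $\varepsilon=0$ yields

$$\psi^{-1}\big(\langle\psi(\omega)\rangle\big)=\frac{\langle\omega\,\psi'(\omega)\sin^2\theta\rangle}{\langle\psi'(\omega)\sin^2\theta\rangle}.$$

Write $\psi(a+t)=\psi(a)+\psi'(a)(t+c_2t^2+c_3t^3+c_4t^4+\cdots)$. Up to $O(b^6)$, the two sides are

$$a+\tfrac12c_2b^2+\big(\tfrac38c_4-\tfrac14c_2^3\big)b^4\qquad\text{and}\qquad a+\tfrac12c_2b^2+\big(\tfrac12c_4-\tfrac38c_2c_3\big)b^4.$$

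Hence $c_4-3c_2c_3+2c_2^3=0$. The coefficient of $t^3$ in $\psi'(a)/\psi'(a+t)$ is $-4$ times this expression. So $(1/\psi')'''(a)=0$ for every $a$, and (iv) follows. ∎

The Boltzmann–Shannon entropy therefore has no formula (14). It is, however, a superposition of shifted Burg entropies, and this standard representation turns (13) into an inequality. No upper bound or positive lower bound on $\bar x$ is needed.

**THEOREM 4.2.** *Let $\psi(t)=e^t$. If $\bar x\ge0$ has positive mean and $\bar x\log\bar x$ is integrable, then*

$$\sum_{n\ge0}\Big\langle\bar x\log\frac{\bar x}{x_n}\Big\rangle\le2\,\big\|\sqrt{\bar x}\,\big\|^2.$$

*The constant $2$ is best possible.*

*Proof.* The $n$th term equals $E_n(\bar x)$, since $\log x_n=\pi_n$. For $u\ge0$, the integral $\int_0^T\log(u+t)\,dt$ differs by an affine function of $u$ from $-u\log u+r_T(u)$, where

$$r_T(u)=(u+T)\log(1+u/T)-u\downarrow0\qquad(T\to\infty).$$

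The functions $\bar x$ and $x_n$ have equal means. By dominated convergence,

$$E_n(\bar x)=\lim_{T\to\infty}\int_0^T\langle\log(x_n+t)-\log(\bar x+t)\rangle\,dt\le\int_0^\infty E_n^B(\bar x+t)\,dt.$$

The inequality holds because $x_n+t$ matches the moments of $\bar x+t$. Summing and using (13), we get

$$\sum_nE_n(\bar x)\le\frac12\int_0^\infty\|\log(\bar x+t)\|^2\,dt.$$

For $u\ge v\ge0$, the inequality $(r+t)(s+t)\ge(\sqrt{rs}+t)^2$ gives

$$\int_0^\infty\log^2\frac{u+t}{v+t}\,dt=\int_v^u\!\!\int_v^u\!\!\int_0^\infty\frac{dt\,dr\,ds}{(r+t)(s+t)}\le4(\sqrt u-\sqrt v)^2.$$

The result follows from the double integral for $\|\cdot\|^2$. For $\bar x=1+\varepsilon\cos\theta$, both $E_0(\bar x)$ and $2\|\sqrt{\bar x}\|^2$ are asymptotic to $\varepsilon^2/4$, so the constant is sharp. ∎

Keeping only the term $n=0$ gives Weissler's logarithmic Sobolev inequality on the circle [17]. The errors of all the later estimates can thus be added without increasing the constant.

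## 5. Power Moments and Two Variables

Consider first power moments with respect to Lebesgue measure on a bounded interval, which is the main setting of [5]. We take the interval to be $[-1,1]$, write $\langle\cdot\rangle$ for the mean over it, and use the equivalent Legendre moments $m_k=\langle\bar xP_k\rangle$. Now $\pi_n$ is an ordinary polynomial, and solvability is defined as in Section 2, with real data.

We use the following observation twice. Suppose $\nu\ne0$ is rational, $h(0)\ne0$, and the level curve of $a^\nu h(b/a)$ through $(1,0)$ is algebraic. Then $h$ is algebraic, because $h(b/a)=h(0)a^{-\nu}$ on that curve.

**THEOREM 5.1.** *Let $\psi$ be real-analytic. If, for power moments, $\psi$ is rationally solvable at order $1$ and algebraically solvable at order $2$, then $\psi$ is affine.*

*Proof.* At order $1$, write $\pi_1=a+bs$, $u=a+b$, $v=a-b$ and $(m_0,m_1)=(m,z)$. The moment equations become

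$$\int_v^u(\psi(t)-m)\,dt=0,\qquad\int_v^ut(\psi(t)-m)\,dt=2b^2z.$$

Differentiating both in $z$ gives $\psi(u)=m+(b^2z)'/(bu')$. So $\psi$ is an algebraic function.

Each Puiseux expansion of $\psi$ has the form $c_0+c(t-t_*)^\nu(1+o(1))$, or $c_0+ct^\nu(1+o(1))$ at infinity. Here $c\neq0$, and $\nu\ne0$ is rational. Then $g(t)=t^\nu$ is a limit of $\psi$. It suffices to show that always $\nu=1$, for then $\psi'$ has no poles on its compact Riemann surface and is constant.

Apply Lemma 3.2 with $\xi=s$ to obtain $(\mathrm R_d)$ for $g$. If $\nu\ne-1$, then

$$M_g=\frac{u^{\nu+1}-v^{\nu+1}}{(\nu+1)(u-v)}.$$

Suppose also that $1/(\nu+1)$ is not an integer. Continue in the variables $\log u,\log v$ to the curve $\log u-\log v=2\pi i/(\nu+1)$. This is a regular level curve, with $M_g=0$ and $u\ne v$. On it, $b$ is a nonzero multiple of $v$, and $bZ_g=v^{\nu+1}/(\nu+2)$. Property $(\mathrm R_d)$ forces $i\nu=1+j\nu$ for some integers $i,j$. In every case, therefore,

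$$1/\nu\in\mathbb Z\qquad\text{or}\qquad1/(\nu+1)\in\mathbb Z.\tag{16}$$

At order $2$, data with $m_1=0$ give $\pi_2=a+bs^2$. Lemma 3.2 with $\xi=s^2$, together with the observation above, shows that $\int_0^1(1+ws^2)^\nu ds$ is algebraic in $w$. So $(1+s^2)^\nu$ has an algebraic primitive. By Chebyshev's theorem on binomial integrals [15], this primitive is elementary only when $2\nu\in\mathbb Z$. With (16), this leaves

$$\nu\in\{1,\tfrac12,-\tfrac12,-1,-\tfrac32,-2\}.$$

For $\nu=\pm\frac12$, the primitive is an algebraic function plus a nonzero multiple of $\operatorname{arsinh}s$. For $\nu=-1,-2$, the same holds with $\arctan s$. These four values are thus excluded. For $\nu=-\frac32$ and $\xi=s$, direct integration gives

$$M_g=\frac2{\sqrt{uv}\,(\sqrt u+\sqrt v)},\qquad\frac{Z_g}{M_g}=\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}.$$

On $M_g=1$ we find $b=-2Z_g(1-Z_g^2)^{-2/3}$, contrary to $(\mathrm R_d)$. Hence $\nu=1$. ∎

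Conversely, for affine $\psi$ the estimate is a partial sum of the Legendre series, and so is linear in the data at every order.

Finally, consider periodic functions of two variables, with the Fourier coefficients of index $(k_1,k_2)$ prescribed for $|k_1|,|k_2|\le n$. Solvability is defined as before, with the mean held fixed.

**THEOREM 5.2.** *Let $\psi$ be real-analytic and $n\ge1$. In two variables, $\psi$ is algebraically solvable at order $n$ if and only if it is a polynomial. It is rationally solvable at order $n$ if and only if it is affine.*

*Proof.* For polynomial $\psi$ the moment map is polynomial, and for affine $\psi$ it is affine. This proves sufficiency.

Conversely, restrict to data depending on one variable. By Theorem 2.1, $\psi'$ is rational, and in the rationally solvable case $1/\psi'$ is a polynomial. It remains to show that $\psi'$ has no pole in $\mathbb C$.

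Now restrict to data whose only nonzero coefficients, apart from the mean, are four equal real ones at $(\pm n,\pm n)$. By uniqueness, $\pi_n$ shares the translation and reflection symmetries of these data. Hence $\pi_n=a+b\xi$, where $\xi=\cos n\theta_1\cos n\theta_2$, and Lemma 3.2 applies with this $\xi$.

If $\psi'$ has a pole of order $k\ge1$, then $\psi$ has a limit $g$ with $g'(t)=t^{-k}$. Apply the observation preceding Theorem 5.1 to $M_g$ if $k\ge2$, and to $e^{M_g}$ if $k=1$. In both cases $\partial_aM_g$ is algebraic. By homogeneity, so is $\langle(a+\xi)^{-k}\rangle$ for $a>1$. This is a nonzero multiple of the $(k-1)$st derivative of

$$\langle(a+\xi)^{-1}\rangle=\frac2{\pi a}\mathbf K(1/a),$$

where $\mathbf K$ is the complete elliptic integral of the first kind.

By the classical expansion of $\mathbf K$ at modulus $1$ [18, Chapter XXII], the last function differs by a function holomorphic at $a=1$ from $L(a)\log(a-1)$, where

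$$L(a)=-\frac2{\pi^2a}\mathbf K\big(\sqrt{1-a^{-2}}\big).$$

Its $(k-1)$st derivative therefore has infinitely many branches unless $L$ is a polynomial. But $L$ is nonzero and tends to $0$ as $a\to+\infty$. This contradiction completes the proof. ∎

In particular, the Burg and log-cosine entropies have no algebraic solution in two variables.
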